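\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{assm}{Assumption}
\newtheorem{defn}{Definition}
\newtheorem{lema}{Lemma}
\newtheorem{thme}{Theorem}
\newtheorem{remk}{Remark}

\title{\LARGE \bf
Sharp Dwell-Time Asymptotics for Event-Triggered Boundary Control of 1-D Reaction-Diffusion PDEs with a Learned Static Gain}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the longest dwell time that event-triggered boundary control of an unstable 1-D reaction-diffusion PDE can guarantee when a neural operator supplies the static gain with relative $L^2$ error below $\iota$. The training target and the triggering mechanism are both free, and the mechanism may use exact knowledge of the plant, the learned gain and the state. Fix the plant and a decay rate $\sigma>0$. Assume that neither $0$ nor $-\sigma$ is an open-loop eigenvalue, and let $p_1>\dots>p_N>-\sigma>p_{N+1}$ be the leading eigenvalues. As $\iota\to0$, the optimal dwell time is $\ln(1/\iota)/\gamma_E+O(1)$, where $\gamma_E=\min\{p_1+\sigma,(p_1-p_{N+1})/2\}$. The upper bound holds for every triggering mechanism. A self-triggered mechanism attains it, with global exponential stability. The best constant sampling period obeys the same law with $\gamma_P=\sigma+\sum_{n\le N}(p_n+\sigma)$ in place of $\gamma_E$. For large constant reactivity the advantage $\gamma_P/\gamma_E$ grows like $4N/3$. If the target is instead kept at a stabilizing backstepping gain, the dwell time stays bounded as $\iota\to0$.
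\end{abstract}

\section{INTRODUCTION}

Event-triggered control (ETC) holds the input constant until a state-dependent rule calls for an update. Its guaranteed saving is measured by the dwell time, a lower bound on the time between updates. Boundary ETC of reaction-diffusion PDEs was developed in \cite{espitia,rathnayake}, following the sampled-data design of \cite{karafyllis}. These works keep the held input close to a continuous-in-time law and prove that some positive dwell time results. The abstract theory in \cite{baloul} includes an infinite-dimensional example in which no triggering rule combines bounded trajectories with a uniform dwell time. In finite dimensions, whether ETC improves on periodic sampling depends on the criterion \cite{astrom,antunes}.

Neural operators (NOs) such as DeepONet \cite{lu} can replace the computation of backstepping kernels and gains \cite{krstic,vazquez}. Yuan, Wang and Diagne \cite{yuan} combined this idea with ETC. Their controller samples a static feedback with a learned gain, and their trigger is designed from the plant and that gain. For sufficiently small approximation errors they obtain a positive dwell time and exponential convergence, at a guaranteed rate that improves with accuracy. An adaptive extension is given in \cite{yuan2}, and the effect of accuracy on the decay rate is examined for hyperbolic plants in \cite{zhang}. These are sufficient conditions for particular designs. They leave open which combinations of accuracy, dwell time and decay rate are possible, and whether triggering tolerates a worse network than periodic sampling does.

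In this paper, we answer both questions for the plant and the control structure of \cite{yuan}, in the limit of small error. Let $p_1>p_2>\cdots$ be the open-loop eigenvalues, with $p_1>0$. Let $\sigma>0$ be the required decay rate, assume that $0$ and $-\sigma$ are not eigenvalues, and let $N$ count the eigenvalues above $-\sigma$. Define
\begin{align}
\gamma_E&=\min\Big\{p_1+\sigma,\ \frac{p_1-p_{N+1}}{2}\Big\},\label{gE}\\
\gamma_P&=\sigma+\sum_{n=1}^N(p_n+\sigma).\label{gP}
\end{align}
For the best training target, the relative gain error compatible with a large dwell time $h$ is $e^{-\gamma_Eh}$, up to constants that depend on the plant and $\sigma$. With a constant sampling period $h$ it is $e^{-\gamma_Ph}$. Thus periodic sampling pays for each of the first $N$ modes, while ETC pays for at most half the distance between two eigenvalues. The necessary condition for ETC covers every trigger. The trigger that attains it uses the plant, the learned gain and the state exactly.

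The exponent \eqref{gP} is the PDE counterpart of the classical bound by the product of unstable poles \cite{elia,fu}, and we derive it by the conformal mapping argument of \cite{khargonekar}. It is also known that event times carry information \cite{khojasteh}, and that varying the sampling interval can stabilize a loop \cite{hetel}. To our knowledge, the exponent \eqref{gE} and both bounds that establish it are new.

Section \ref{sec2} formulates the problem. Section \ref{sec3} derives a condition that a learned gain must satisfy under any trigger, and Section \ref{sec4} designs the targets and the trigger. The main result is in Section \ref{sec5}, followed by an example in Section \ref{sec6} and conclusions in Section \ref{sec7}.

\textbf{Notation:} $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to the real space $L^2(0,1)$, and $u[t]=u(\cdot,t)$. For sequences, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are the $\ell^1$ and $\ell^\infty$ norms, and $\mathbf e_n$ is the $n$th unit vector. The positive constants $c,C$ depend only on the plant and $\sigma$, and may change from line to line. Signals with jumps are right-continuous.

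\section{Problem Formulation and Modal Coordinates}\label{sec2}

\subsection{Problem statement}
Consider the plant
\begin{align}
&u_t(x,t)=\varepsilon u_{xx}(x,t)+\lambda(x)u(x,t),\label{pde}\\
&u_x(0,t)=0,\qquad u_x(1,t)+qu(1,t)=U(t),\label{bc}
\end{align}
where $\varepsilon>0$, $q\in\mathbb R$ and $\lambda\in C([0,1];\mathbb R)$. Given a gain $K\in L^2(0,1)$ and event times $0=t_0<t_1<\cdots$, the input is
\begin{align}
U(t)=\langle K,u[t_j]\rangle,\qquad t\in[t_j,t_{j+1}).\label{law}
\end{align}
If there is a last event, its value is held forever.

By Sturm--Liouville theory, the open-loop eigenvalues $p_n$ are real and simple, with $p_n\sim-\varepsilon\pi^2n^2$. The normalized eigenfunctions form an orthonormal basis. Their values at $x=1$ are nonzero and tend to $\sqrt2$ in modulus.

\begin{assm}\label{as1}
$p_1>0$, $\sigma>0$, and neither $0$ nor $-\sigma$ is an open-loop eigenvalue.
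\end{assm}

For given $\varepsilon,\lambda,\sigma$, the last condition excludes at most two values of $q$. Assumption \ref{as1} is in force throughout. The lower bound on $q$ used in \cite{yuan} is not needed.

\begin{defn}\label{def1}
A gain $K$ is \emph{$h$-admissible} if, for every $u[0]\in L^2(0,1)$, there are event times with $t_{j+1}-t_j\ge h$ such that the solution of \eqref{pde}--\eqref{law} satisfies $\sup_{t\ge0}e^{\sigma t}\|u[t]\|<\infty$. It is \emph{periodically $h$-admissible} if one can always take $t_j=jh$.
\end{defn}

If any triggering mechanism achieves dwell time $h$ and convergence at rate $\sigma$, then its gain is $h$-admissible. This includes static, dynamic and even noncausal mechanisms.

An NO trained on a target $K\neq0$ to relative accuracy $\iota$ returns some gain $\hat K$ in the ball
\begin{align}
\|\hat K-K\|<\iota\|K\|.\label{ball}
\end{align}
As in \cite{yuan}, this gain is then fixed, and the trigger may depend on it. Let $\iota_E(h)$ be the supremum of those $\iota$ for which, for some target $K$, every gain in \eqref{ball} is $h$-admissible. Define $\iota_P(h)$ in the same way using periodic admissibility. Both are at most $1$, since the zero gain is not admissible. The optimal dwell time and sampling period at accuracy $\iota$ are
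\begin{align*}
h_E(\iota)&=\sup\{h:\iota_E(h)>\iota\},\\
h_P(\iota)&=\sup\{h:\iota_P(h)>\iota\}.
\end{align*}

\subsection{Modal coordinates}
The held input acts as an additional mode with eigenvalue zero. Let $r_1>r_2>\cdots$ enumerate $\{0,p_1,p_2,\dots\}$, let $\nu$ be the index with $r_\nu=0$, and put $M=N+1$. Then $2\le\nu\le M$ and
\begin{align*}
r_1=p_1,\qquad r_M>-\sigma>r_{M+1}=p_{N+1}.
\end{align*}
For $n\ne\nu$, let $\psi_n$ be the normalized eigenfunction for $r_n$ and set $c_n=\varepsilon\psi_n(1)/r_n$. These numbers are nonzero and of exact order $n^{-2}$. Integration by parts shows that $u_n=\langle u,\psi_n\rangle$ obeys
\begin{align}
\dot u_n=r_n(u_n+c_nU).\label{modal}
\end{align}
Define $z_\nu=U$ and $z_n=U+u_n/c_n$ for $n\neq\nu$. Then
\begin{align}
u=\sum_{n\ne\nu}c_n(z_n-z_\nu)\psi_n,\qquad\|u\|\le C\|z\|_\infty.\label{uz}
\end{align}
Let $J_j=U(t_j)-U(t_j^-)$, with $U(0^-)=0$. For every $n$,
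\begin{align}
\dot z_n=r_nz_n\ \ (t\neq t_j),\qquad z_n(t_j)=z_n(t_j^-)+J_j.\label{imp}
\end{align}

We describe a gain $K$ by the sequence
\begin{align}
v_n=-c_n\langle K,\psi_n\rangle\ \ (n\ne\nu),\qquad v_\nu=1-\sum_{n\ne\nu}v_n,\label{v}
\end{align}
and by its tail sums $\theta_n=\sum_{m>n}v_m$, so that $\theta_0=1$. For $n\ge1$, both $v_n$ and $\theta_n$ are nonconstant continuous affine functions of $K$. If $\hat v$ corresponds to $\hat K$, then
\begin{align}
\|v\|_1\le C(1+\|K\|),\quad\|\hat v-v\|_1\le C\|\hat K-K\|.\label{vbound}
\end{align}
Since $U-\langle K,u\rangle=\sum_nv_nz_n$, the control law \eqref{law} is equivalent to
\begin{align}
\sum_nv_nz_n(t_j)=0,\quad\text{i.e.,}\quad J_j=-\sum_nv_nz_n(t_j^-).\label{event}
\end{align}

\section{A Necessary Condition on the NO-Approximated Gain}\label{sec3}

The first lemma holds for every $h>0$. Its proof adapts the classical maximal-term argument for power series to the sequence of input jumps.

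\begin{lema}\label{lem1}
Let $K$ be $h$-admissible, let $1\le k\le M$, and let $s\in(r_{k+1},r_k)$ with $s>-\sigma$. Then
\begin{align}
|\theta_k|\le\sum_{n\ge1}\frac{|v_n|}{e^{|r_n-s|h}-1}.\label{nec}
\end{align}
\end{lema}
\begin{proof}
Take $u[0]=\psi_1$ and event times as in Definition \ref{def1}. For $t\in[t_j,t_{j+1})$ and $n=M+1$, \eqref{modal} gives
\begin{align*}
u_n(t)=e^{r_n(t-t_j)}u_n(t_j)+c_n(e^{r_n(t-t_j)}-1)U(t).
\end{align*}
As $r_{M+1}<-\sigma$, we get $U(t)=O(e^{-\sigma t})$ when $t-t_j\ge h$. When $t-t_j<h$, the same bound follows from \eqref{law}. Hence $J_j=O(e^{-\sigma t_j})$, and $z_n(t)=O(e^{-\sigma t})$ for each $n$.

The jumps are not all zero, because $r_1>0$. Since $s>-\sigma$, there is an index $j$ that maximizes $|J_j|e^{-st_j}$, and $J_j\ne0$.

For $n\le k$ we have $e^{-r_nt}z_n(t)\to0$. For $n>k$ we have $z_n(0^-)=0$. Therefore \eqref{imp} yields
\begin{align*}
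z_n(t_j)&=-\sum_{i>j}J_ie^{-r_n(t_i-t_j)},&&n\le k,\\
z_n(t_j)-J_j&=\sum_{i<j}J_ie^{r_n(t_j-t_i)},&&n>k.
\end{align*}
We have $|J_i|\le|J_j|e^{s(t_i-t_j)}$ and $|t_i-t_j|\ge|i-j|h$. So each right-hand side is at most $|J_j|/(e^{|r_n-s|h}-1)$ in modulus. By \eqref{event},
\begin{align*}
\theta_kJ_j=-\sum_{n\le k}v_nz_n(t_j)-\sum_{n>k}v_n(z_n(t_j)-J_j),
\end{align*}
and \eqref{nec} follows.
\end{proof}

Next we eliminate the modes $2,\dots,M$ from the right-hand side of \eqref{nec}. This confines all admissible gains to a thin neighborhood of one hyperplane.

\begin{lema}\label{lem2}
Let $s_0=\max\{-\sigma,(r_1+r_{M+1})/2\}$, and define $k$ by $r_{k+1}\le s_0<r_k$. For all large $h$, every $h$-admissible gain satisfies
\begin{align}
\|K\|\ge c,\qquad|\theta_k|\le C\|K\|e^{-\gamma_Eh}.\label{slab}
\end{align}
\end{lema}
\begin{proof}
If $\|K\|$ is small, then $\theta_1\ge1/2$ and $\|v\|_1\le2$. For large $h$ this contradicts \eqref{nec} at $s=(r_1+r_2)/2$. Thus $\|K\|\ge c$, and so $\|v\|_1\le C\|K\|$.

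Let $2\le n\le M$. We have $|v_n|\le|\theta_{n-1}|+|\theta_n|$. Apply \eqref{nec} at $s=r_n\pm(\ln5)/h$, and use $1/(e^a-1)\le2e^{-a}$ for $a\ge1$. For large $h$ this gives
\begin{align*}
|v_n|\le\tfrac12|v_n|+20\sum_{m\ne n}|v_m|e^{-|r_m-r_n|h}.
\end{align*}
Put $y_n=|v_n|$ for $n\le M$ and $y_{M+1}=\sum_{m>M}|v_m|$. Then, for $2\le n\le M$,
\begin{align}
y_n\le40M\max_{m\le M+1,\ m\ne n}y_me^{-|r_m-r_n|h}.\label{path}
\end{align}
If $y_n>0$, move from $n$ to a maximizing index in \eqref{path}, and repeat. For large $h$ each move strictly increases $y$, so the path reaches $1$ or $M+1$ within $M$ moves. The triangle inequality gives $y_n\le C\|K\|W(r_n)$, where
\begin{align*}
W(s)=e^{-(r_1-s)h}+e^{-(s-r_{M+1})h}.
\end{align*}
This bound also holds for $n=1$ and $n=M+1$, where $W(r_n)\ge1$.

Now take $s=s_0+1/h$ in \eqref{nec}. For large $h$ we have $|r_n-s|h\ge1$ for every $n$. Since $W(r)e^{-|r-s|h}\le W(s)$, we obtain $|\theta_k|\le C\|K\|W(s)$. Finally, $W(s)\le eW(s_0)\le2e\cdot e^{-\gamma_Eh}$.
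\end{proof}

\section{Event-Triggered NO-Approximated Boundary Control Design}\label{sec4}

\subsection{Training targets}
Let $L$ be a large constant, to be fixed in Lemma \ref{lem3}, and let $h\ge L^3$. We give one target for each term in \eqref{gE}, together with an absolute tolerance $\varrho$. A target is specified by its tail sums: $\theta_0=1$, and every $\theta_n$ not listed is zero. By \eqref{v}, the gain is the finite sum
\begin{align*}
K=\sum_{n\ne\nu}\frac{\theta_n-\theta_{n-1}}{c_n}\psi_n.
\end{align*}

\emph{Target I.} Put
\begin{align*}
s=\frac{r_1+r_{M+1}}2+\frac{L^2}h,\quad\beta=e^{-(r_1-s)h},\quad\Gamma=e^{2L^2}.
\end{align*}
Note that $\Gamma e^{(r_{M+1}-s)h}=\beta$. For large $L$,
\begin{align}
|s-r_n|h\ge L^2\quad\text{for all }n,\label{sep}
\end{align}
and there is $k\in\{1,\dots,M\}$ with $r_{k+1}<s<r_k$. Set $\varrho=\beta/L$ and
\begin{align*}
\theta_k&=-\beta,\qquad\theta_{M+1}=\Gamma,\\
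\theta_1&=-e^{-(r_1-r_2)(h+L)}&&\text{if }k>1,\\
\theta_M&=-\Gamma e^{-(r_M-r_{M+1})(h+L)}&&\text{if }k<M.
\end{align*}

\emph{Target II.} Set $\varrho=e^{-(r_1+\sigma)h-2L}$ and $\theta_1=-e^{-(r_1-r_2)h}$.

\subsection{Steering by the event times}
A \emph{pattern} $\pi$ is a finite list of inter-event times, and $|\pi|$ denotes their sum. For a fixed gain $\hat K$, let $\Phi_\pi$ be the bounded linear map $u[0]\mapsto u[|\pi|]$ of the closed loop with these inter-event times.

\begin{lema}\label{lem3}
There is $L$, depending only on the plant and $\sigma$, such that the following holds for $h\ge L^3$ and either target $K$. Suppose that $\|\hat K-K\|<\varrho$ and $\hat v_1\cdots\hat v_M\ne0$. Then for every $u[0]\in L^2(0,1)$ and $\delta>0$ there is a pattern $\pi$, with all entries at least $h-1$, such that
\begin{align*}
e^{\sigma|\pi|}\|\Phi_\pi u[0]\|<\delta.
\end{align*}
\end{lema}
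\begin{proof}
Below, $o(1)$ refers to $L\to\infty$. It is uniform in $h\ge L^3$, in $\hat K$, in the event index, and on the cube of unknowns introduced in Step 2. The constants in $O(\cdot)$ do not depend on $L$.

\emph{Step 1: reduction to one direction.} After the event at $t=0$, let $m$ be the first index with $z_m\ne0$. If there is none, or if $m>M$, then $U=0$ and $\|u[t]\|\le e^{r_{M+1}t}\|u[0]\|$ during the hold. One long hold then suffices.

Otherwise $e^{-r_mt}z(t)\to z_m(0)\mathbf e_m$ in $\ell^\infty$ during the hold. If $m>1$, an event after a long hold has a nonzero jump, by \eqref{event} and $\hat v_m\neq0$. This makes $z_1\ne0$, so we may assume $m=1$.

Hold for a long time and trigger an event. Its jump is nonzero because $\hat v_1\ne0$. Restart time at this event and rescale the solution so that $J_0=1$. Then
\begin{align}
z_n(0)=1+\zeta_n\ \ (n\ge2),\qquad\sum_n\hat v_nz_n(0)=0.\label{start}
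\end{align}
By making the preceding hold long enough, we ensure that $\|\zeta\|_\infty\le\varrho/\|\hat v\|_1\le\varrho$.

Steps 2--4 treat Target I.

\emph{Step 2: the equations.} We seek $M$ further events after which $z_1=\dots=z_M=0$. Let $\bar\tau_k=h$ and $\bar\tau_j=h+L$ for $j\ne k$. Define the decreasing list
\begin{align*}
(s_1,\dots,s_M)=(r_2,\dots,r_k,s,r_{k+1},\dots,r_M),
\end{align*}
in which $s_k=s$. The unknowns are $(\xi_j,\eta_j)\in[-1,1]^2$ for $1\le j\le M$. They determine the times and the jumps by
\begin{align*}
t_j-t_{j-1}&=\tau_j=\bar\tau_j+\xi_j,\\
J_j&=-R_jJ_{j-1},\qquad R_j=e^{s_j\bar\tau_j+\eta_j}.
\end{align*}
Introduce the forward and backward expressions
\begin{align*}
F_n(j)&=\zeta_ne^{r_nt_j}+\sum_{0\le i\le j}J_ie^{r_n(t_j-t_i)},&&n\ge2,\\
G_n(j)&=-\sum_{i>j}J_ie^{-r_n(t_i-t_j)},&&n\le M.
\end{align*}
Both follow the dynamics \eqref{imp}, so if they agree at one event they agree at all events. Let $m_j=j+1$ for $j<k$ and $m_j=j$ for $j\ge k$. Put
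\begin{align*}
Z_n(j)=\begin{cases}G_n(j)/J_j,&n\le m_j,\\F_n(j)/J_j,&n>m_j.\end{cases}
\end{align*}
We impose the $2M$ equations
\begin{align}
F_n&=G_n,&&2\le n\le M,\label{eqa}\\
\sum_n\hat v_nZ_n(j)&=0,&&0\le j\le M.\label{eqb}
\end{align}

Suppose they hold, and apply the jumps $J_j$ at the times $t_j$ to the state \eqref{start}. Comparing \eqref{eqb} at $j=0$ with \eqref{start} gives $z_1(0)=G_1(0)$. Together with \eqref{eqa}, this shows that $z_n(t_j)=J_jZ_n(j)$ for all $n,j$. By \eqref{eqb} and \eqref{event}, the jumps are therefore exactly those produced by the gain $\hat K$. Moreover, $z_n(t_M)=G_n(M)=0$ for $n\le M$, so one more long hold completes the pattern. It remains to solve \eqref{eqa} and \eqref{eqb}.

\emph{Step 3: expansion of the state.} Put $X_{n,j}=e^{r_n\tau_j}/R_j$. For $n\le M+2$,
\begin{align*}
\ln X_{n,j}=(r_n-s_j)\bar\tau_j+O(1),
\end{align*}
and $X_{n,j}$ decreases in $n$. By \eqref{sep}, $X_{n,j}=o(1)$ if $r_n<s_j$, and $X_{n,j}^{-1}=o(1)$ if $r_n>s_j$. When $\zeta=0$,
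\begin{align*}
F_n(j)/J_j&=1-X_{n,j}+X_{n,j}X_{n,j-1}-\cdots,\\
G_n(j)/J_j&=X_{n,j+1}^{-1}-X_{n,j+1}^{-1}X_{n,j+2}^{-1}+\cdots,
\end{align*}
with the conventions $X_{n,0}=0$ and $X_{n,M+1}^{-1}=0$. A nonzero $\zeta$ adds $\pm\zeta_nX_{n,1}\cdots X_{n,j}$ to the first line.

Evaluate \eqref{eqa} at the event $j$ for which $s_j=r_n$. It reads $X_{n,j}=1+o(1)$. Thus \eqref{eqa} takes the form
\begin{align}
\eta_j-s_j\xi_j=o(1),\qquad j\ne k.\label{lina}
\end{align}

Next fix $j$, write $m=m_j$, and take $\zeta=0$. We have $r_m>s_i$ for $i>j$, and $r_{m+1}<s_i$ for $i\le j$. Hence $\|Z(j)\|_\infty\le2$. Writing $Z_0=0$, we also obtain, for $0\le n\le M+1$,
\begin{align}
Z_{n+1}-Z_n=(1+o(1))\begin{cases}X_{n+1,j+1}^{-1},&n<m,\\1,&n=m,\\X_{n,j},&n>m.\end{cases}\label{diff}
\end{align}
Restoring $\zeta$ changes the left-hand side of \eqref{eqb} by at most $\varrho$. By \eqref{vbound} and summation by parts, that left-hand side equals
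\begin{align}
Z_1+\sum_{n\ge1}\theta_n(Z_{n+1}-Z_n)+O(\varrho),\label{abel}
\end{align}
where the $\theta_n$ are those of the target and $Z$ is evaluated at $\zeta=0$.

\emph{Step 4: the leading terms.} Define
\begin{align*}
A_j=X_{1,j+1}^{-1},\qquad B_j=\Gamma X_{M+1,j},
\end{align*}
so that $A_M=B_0=0$. By \eqref{diff}, the terms of \eqref{abel} are as follows, each up to a factor $1+o(1)$.
\begin{itemize}
\item $Z_1$ is $A_j$, and the $\theta_{M+1}$ term is $B_j$.
\item The $\theta_k$ term is $-\beta$ for $j\in\{k-1,k\}$, and $O(\beta)$ otherwise.
\item If $k>1$, the $\theta_1$ term is $\theta_1$ for $j=0$, zero for $j=M$, and otherwise $-A_je^{(r_1-r_2)(\tau_{j+1}-h-L)}$.
\item If $k<M$, the $\theta_M$ term is $\theta_M$ for $j=M$, zero for $j=0$, and otherwise $-B_je^{(r_M-r_{M+1})(\tau_j-h-L)}$.
\end{itemize}
The sizes of $A_j$ and $B_j$ are
\begin{align*}
A_{k-1}&=\beta e^{\eta_k-r_1\xi_k},\qquad B_k=\beta e^{r_{M+1}\xi_k-\eta_k},\\
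A_j&=\beta e^{(s_{j+1}-s)h+O(L)},\qquad j\notin\{k-1,M\},\\
B_j&=\beta e^{(s-s_j)h+O(L)},\qquad j\notin\{0,k\}.
\end{align*}
By \eqref{sep}, $\beta=o(A_j)$ for $j<k-1$, and $A_j=o(\beta)$ for $j>k-1$. Likewise $B_j=o(\beta)$ for $j<k$, and $\beta=o(B_j)$ for $j>k$. Since $\tau_k-h-L\le1-L$, the third item above is $o(\beta)$ at $j=k-1$, and the fourth is $o(\beta)$ at $j=k$. Also $\varrho=o(\beta)$.

Consequently each equation \eqref{eqb} has exactly two leading terms. They have opposite signs and comparable sizes. Dividing by one of them and taking logarithms, we write \eqref{eqb} as
\begin{align}
\begin{aligned}
\eta_1-r_1\xi_1&=o(1),&&j=0<k-1,\\
(r_1-r_2)\xi_{j+1}&=o(1),&&0<j<k-1,\\
\eta_k-r_1\xi_k&=o(1),&&j=k-1,\\
\eta_k-r_{M+1}\xi_k&=o(1),&&j=k,\\
(r_M-r_{M+1})\xi_j&=o(1),&&k<j<M,\\
\eta_M-r_{M+1}\xi_M&=o(1),&&j=M>k.
\end{aligned}\label{linb}
\end{align}
For each pair $(\xi_j,\eta_j)$, the left-hand sides of \eqref{lina} and \eqref{linb} contain exactly two linear forms in that pair, and they are independent. The system therefore reads $Q\omega=E(\omega)$ for $\omega\in[-1,1]^{2M}$. Here $Q$ is an invertible matrix determined by $k$ and the $r_n$, and $E$ is continuous and $o(1)$. For large $L$, $Q^{-1}E$ maps the cube into itself, and Brouwer's theorem gives a solution.

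\emph{Step 5: Target II.} We now use infinitely many events, with $\bar\tau_j=h$ and $m_j=\min\{j+1,M\}$. Take $s_j=r_{j+1}$ for $j<M$. For $j\ge M$ take $s_j=-\sigma-L/h$, which lies in $(r_{M+1},r_M)$, and fix $\eta_j=0$. Impose \eqref{eqa}, and impose \eqref{eqb} for all $j\ge0$.

The series of Step 3 converge geometrically and uniformly, and that step remains valid with the convention for $X_{n,M+1}^{-1}$ dropped. So \eqref{eqa} becomes $\eta_j-s_j\xi_j=o(1)$ for $j<M$. In \eqref{abel}, only $Z_1$, the $\theta_1$ term and $O(\varrho)$ remain. Since $A_j\ge ce^{-(r_1+\sigma)h-L}$, we have $\varrho=o(A_j)$. Thus \eqref{eqb} becomes
\begin{align*}
\eta_1-r_1\xi_1=o(1),\qquad(r_1-r_2)\xi_j=o(1)\ \ (j\ge2).
\end{align*}
Inverting the linear parts gives a self-map of a countable product of intervals $[-1,1]$. By uniform convergence of the series, it is continuous in the product topology. The Schauder--Tychonoff theorem gives a solution, which is a closed-loop trajectory as in Step 2.

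For this trajectory, \eqref{uz} gives $\|u[t_j]\|\le C|J_j|$. Also $t_j\le j(h+1)$, and $|J_j|=e^{-\sigma h-L}|J_{j-1}|$ for $j\ge M$. If $L>\sigma$, then $e^{\sigma t_j}\|u[t_j]\|\to0$, and a finite initial segment is the required pattern.
\end{proof}

\subsection{Triggering mechanism}
We turn Lemma \ref{lem3} into a feedback rule by a finite-cover argument that is standard for switched linear systems \cite{sun}. Let $\hat K$ be as in that lemma.

The map $\Phi_{(h)}$ of a single hold is a compact semigroup operator plus a rank-one operator. Hence the closure of its image of the unit ball is compact. By Lemma \ref{lem3}, this compact set is covered by the open sets
\begin{align*}
\{w:e^{\sigma(h+|\pi|)}\|\Phi_\pi w\|<1/2\},
\end{align*}
where $\pi$ ranges over patterns with entries at least $h-1$. Choose a finite subcover, and prefix each of its patterns by $h$. We obtain patterns $\pi_1,\dots,\pi_\ell$ such that
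\begin{align}
\min_{1\le i\le\ell}e^{\sigma|\pi_i|}\|\Phi_{\pi_i}w\|\le\tfrac12\|w\|,\quad w\in L^2(0,1).\label{etm}
\end{align}

The mechanism is self-triggered. At $t=0$, and whenever a pattern has been completed, it selects the first minimizer $i$ in \eqref{etm} for $w=u[t]$. The entries of $\pi_i$ are the next inter-event times.

Over each pattern, $e^{\sigma t}\|u[t]\|$ is at least halved. Within a pattern it grows by at most a fixed factor, since there are finitely many patterns. Hence the dwell time is at least $h-1$, and
\begin{align}
\|u[t]\|\le\Upsilon e^{-\sigma t}\|u[0]\|,\qquad t\ge0,\label{ges}
\end{align}
where $\Upsilon$ may depend on $\hat K$ and $h$, but not on $u[0]$.

\section{Main Result}\label{sec5}

\begin{thme}\label{main}
Let Assumption \ref{as1} hold, and let $\gamma_E,\gamma_P$ be given by \eqref{gE}, \eqref{gP}. There are $c,C,h_0>0$, depending only on the plant and $\sigma$, such that the closed loop \eqref{pde}--\eqref{law} has the following properties.

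1) For $h\ge h_0$,
\begin{align*}
ce^{-\gamma_Eh}\le\iota_E(h)\le Ce^{-\gamma_Eh}.
\end{align*}
The lower bound is realized by a ball \eqref{ball} in which every gain has a mechanism of the form \eqref{etm} with dwell time $h$ and the global exponential stability bound \eqref{ges}.

2) For $h\ge h_0$,
\begin{align*}
ce^{-\gamma_Ph}\le\iota_P(h)\le Ce^{-\gamma_Ph}.
\end{align*}

3) Let $K\in L^2(0,1)$ be a fixed gain that makes the continuous-in-time loop asymptotically stable, such as the exact backstepping gain under the assumptions of \cite{yuan}. Then there are $\varrho_0,\bar h>0$ such that no gain with $\|\hat K-K\|<\varrho_0$ is $h$-admissible for any $h>\bar h$.

In particular, by properties 1 and 2, as $\iota\to0$,
\begin{align*}
h_E(\iota)=\frac{\ln(1/\iota)}{\gamma_E}+O(1),\quad h_P(\iota)=\frac{\ln(1/\iota)}{\gamma_P}+O(1).
\end{align*}
\end{thme}

\subsection{Proof of property 1 of Theorem \ref{main}}
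Suppose that every gain in \eqref{ball} is $h$-admissible. Then $\iota\le1$, so these gains have norm at most $2\|K\|$. On this ball, the affine function $\theta_k$ of Lemma \ref{lem2} ranges over an interval of length at least $c\iota\|K\|$. By \eqref{slab}, its modulus is at most $C\|K\|e^{-\gamma_Eh}$ there. This proves the upper bound.

For the lower bound, fix $L$ as in Lemma \ref{lem3}, and apply Section \ref{sec4} with $h+1$ in place of $h$. Both targets have norm at most $C$. Their tolerances $\varrho$ are constant multiples of $e^{-(p_1-p_{N+1})h/2}$ and $e^{-(p_1+\sigma)h}$, so one of them satisfies $\varrho\ge ce^{-\gamma_Eh}$.

The conditions $\hat v_n\ne0$, $n\le M$, remove $M$ affine hyperplanes. An open ball contains an open ball of half its radius that misses a given hyperplane. Hence there is a ball of radius $2^{-M}\varrho$ in which every gain satisfies the hypotheses of Lemma \ref{lem3}. Its center is nonzero and has norm at most $C$, so its relative radius is at least $ce^{-\gamma_Eh}$. For each gain in it, the mechanism \eqref{etm} gives dwell time $h$ and the bound \eqref{ges}.

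\subsection{Proof of property 2 of Theorem \ref{main}}
In this subsection all sums and products omit the index $\nu$, and $h$ is large. Put $a_n=e^{r_nh}$ and $d_n=c_n(a_n-1)$. One sampling period maps $u_n$ to $a_nu_n+d_n\langle K,u\rangle$. Define $\Pi(\mu)=\prod_{n\le M}(1-a_n\mu)$ and
\begin{align*}
\chi_K(\mu)=\Pi(\mu)\Big(1-\mu\sum_n\frac{d_n\langle K,\psi_n\rangle}{1-a_n\mu}\Big).
\end{align*}
This function is holomorphic near the closure of the disc $D=\{|\mu|<e^{\sigma h}\}$. It differs from the Fredholm determinant $\det(I-\mu\Phi_{(h)})$ by the factor $\prod_{n>M}(1-a_n\mu)$, which has no zero in $\overline D$. Its zeros in $\overline D$ are thus the reciprocals of the eigenvalues of $\Phi_{(h)}$ of modulus at least $e^{-\sigma h}$. Since $\Phi_{(h)}$ is compact, $K$ is periodically $h$-admissible if $\chi_K$ has no zero in $\overline D$, and only if it has none in $D$.

For the lower bound, take the deadbeat gain
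\begin{align*}
K=-\sum_{n\le M}\frac{a_n}{d_n}\prod_{m\le M,\ m\ne n}\Big(1-\frac{a_m}{a_n}\Big)^{-1}\psi_n.
\end{align*}
It satisfies $0<\|K\|\le C$. The polynomial $\chi_K$ has degree at most $N$, and equals $1$ at $0$ and at the $N$ points $1/a_n$. So $\chi_K\equiv1$.

On $\overline D$, both $|1-a_n\mu|$ and $|d_n|$ are at most $Ce^{(r_n+\sigma)h}$ for $n\le M$. For $n>M$ we have $|1-a_n\mu|\ge1/2$ and $|d_n|\le|c_n|$. It follows that
\begin{align*}
|\chi_{\hat K}-1|\le Ce^{\gamma_Ph}\|\hat K-K\|\quad\text{on }\overline D,
\end{align*}
which gives $\iota_P(h)\ge ce^{-\gamma_Ph}$.

For the upper bound, suppose that every gain in \eqref{ball} is periodically $h$-admissible, and put $b=\iota\|K\|/2$. The function
\begin{align*}
f(\mu)=\frac{b\,d_{M+1}\,\mu\,\Pi(\mu)}{(1-a_{M+1}\mu)\chi_K(\mu)}
\end{align*}
is holomorphic in $D$. For $\alpha\in[-1,1]$, the function $\chi_{K+\alpha b\psi_{M+1}}=\chi_K(1-\alpha f)$ has no zero in $D$. So $f$ omits the real rays $(-\infty,-1]$ and $[1,\infty)$.

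The map $w\mapsto2w/(1+w^2)$ sends the unit disc conformally onto the complement of these rays. Hence $f=2g/(1+g^2)$ for a holomorphic $g$ with $|g|<1$, which vanishes at $0$ and at $1/a_n$, $n\le M$. Dividing $g$ by the corresponding Blaschke factors and using the maximum principle gives
\begin{align*}
\tfrac12b|d_{M+1}|=|g'(0)|\le e^{-\sigma h}\prod_{n\le M}e^{-(r_n+\sigma)h}=e^{-\gamma_Ph}.
\end{align*}
We have $|d_{M+1}|\ge c$, and $\|K\|\ge c$ by Lemma \ref{lem2}. Therefore $\iota\le Ce^{-\gamma_Ph}$.

\subsection{Proof of property 3 of Theorem \ref{main}}
Note that $r_2\ge0$. If $v_2=0$, then $z(t)=e^{r_2t}\mathbf e_2$ satisfies $\sum_nv_nz_n=0$ at all times. By \eqref{uz}, it defines a nondecaying solution of the continuous-in-time loop, which is impossible. Hence $v_2=\theta_1-\theta_2\ne0$, and $\theta_k\ne0$ for some $k\in\{1,2\}$.

Fix $s\in(r_{k+1},r_k)$ with $s>-\sigma$. On a small ball around $K$, the left-hand side of \eqref{nec} is bounded away from zero. The right-hand side tends to zero uniformly on that ball as $h\to\infty$. Lemma \ref{lem1} completes the proof.

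\begin{remk}
The theorem quantifies the observation in \cite{yuan} that a better network permits faster convergence. Let $\iota=e^{-\kappa h}$ with $\kappa>0$ fixed, and let $h\to\infty$. A rate $\sigma$ satisfying Assumption \ref{as1} can be guaranteed by ETC if $\gamma_E<\kappa$, and cannot if $\gamma_E>\kappa$. For large $\sigma$, $\gamma_E\sim\sigma/2$, while $\gamma_P\sim2\sigma^{3/2}/(3\pi\sqrt\varepsilon)$. In this regime the attainable rate grows linearly in $\kappa$ under ETC, and like $\kappa^{2/3}$ under periodic sampling.
\end{remk}

\begin{remk}
The proofs use the boundary condition only through \eqref{modal} and the growth of the eigenvalues. They need $c_n\neq0$, $(c_n)\in\ell^2$, and at most polynomial growth of $1/|c_n|$. The theorem therefore also holds for Dirichlet actuation $u(1,t)=U(t)$, where $c_n=-\varepsilon\psi_n'(1)/r_n$.
\end{remk}

\section{Numerical Example}\label{sec6}
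For constant $\lambda$ and $q>0$, the eigenvalues are $p_n=\lambda-\varepsilon\omega_n^2$, where the $\omega_n$ are the positive roots of $\omega\tan\omega=q$. Take $\varepsilon=1$ and $q=10$ as in \cite{yuan}, and let $\sigma=1$. The first values of $\omega_n^2$ are approximately $2.04$, $18.54$, $52.25$, $104.05$ and $174.62$. Evaluating \eqref{gE} and \eqref{gP} gives the following values.
\begin{center}
\begin{tabular}{c|c|c|c|c}
$\lambda$&$N$&$\gamma_E$&$\gamma_P$&$\lim_{\iota\to0}h_E/h_P$\\\hline
$50$&$2$&$25.1$&$82.4$&$3.28$\\
$150$&$4$&$86.3$&$428.1$&$4.96$
\end{tabular}
\end{center}
The last column is an asymptotic ratio, not a simulation result.

As $\lambda\to\infty$ through values satisfying Assumption \ref{as1}, the bounds $(n-1)\pi<\omega_n<(n-\frac12)\pi$ give $N\sim\sqrt{\lambda/\varepsilon}/\pi$, $\gamma_E\sim\lambda/2$ and $\gamma_P\sim2N\lambda/3$. Hence $\gamma_P/\gamma_E\sim4N/3$, which is unbounded.

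\section{Conclusion}\label{sec7}
For a fixed plant and decay rate satisfying Assumption \ref{as1}, we have found, up to constants, the relative accuracy that a learned static gain needs for a long dwell time under the best trigger and under a constant sampling period. The two exponents differ by a factor that can be arbitrarily large. To turn accuracy into dwell time, the training target must change with the dwell time: a fixed stabilizing backstepping gain does not suffice.

The optimal mechanism compensates for the gain error through the event times, and it relies on an exact model and exact timing. We have not estimated its sensitivity to errors in these, the overshoot $\Upsilon$, or the number of patterns. The necessary condition \eqref{nec} applies however the trigger is implemented.

\begin{thebibliography}{99}
\bibitem{espitia} N. Espitia, I. Karafyllis, and M. Krstic. Event-triggered boundary control of constant-parameter reaction-diffusion PDEs: A small-gain approach. \emph{Automatica}, 128, 2021.
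\bibitem{rathnayake} B. Rathnayake, M. Diagne, N. Espitia, and I. Karafyllis. Observer-based event-triggered boundary control of a class of reaction-diffusion PDEs. \emph{IEEE Trans. Automat. Control}, 67(6), 2022.
\bibitem{karafyllis} I. Karafyllis and M. Krstic. Sampled-data boundary feedback control of 1-D parabolic PDEs. \emph{Automatica}, 87, 2018.
\bibitem{baloul} N. Baloul, L. Baudouin, S. Ervedoza, T. Liard, and P. Lissy. Observer-based event-triggered control of infinite-dimensional linear systems. arXiv:2610.37069, 2026.
\bibitem{astrom} K. J. \AA str\"om and B. Bernhardsson. Comparison of Riemann and Lebesgue sampling for first order stochastic systems. In \emph{Proc. IEEE Conf. Decision and Control}, 2002.
\bibitem{antunes} D. J. Antunes and J. P. Hespanha. Event-triggered control cannot improve the $\ell_2$ gain of $h_\infty$ optimal periodic control and transmit at a smaller average rate. arXiv:2310.17033, 2023.
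\bibitem{lu} L. Lu, P. Jin, G. Pang, Z. Zhang, and G. E. Karniadakis. Learning nonlinear operators via DeepONet based on the universal approximation theorem of operators. \emph{Nature Machine Intelligence}, 3, 2021.
\bibitem{krstic} M. Krstic, L. Bhan, and Y. Shi. Neural operators of backstepping controller and observer gain functions for reaction-diffusion PDEs. \emph{Automatica}, 164, 2024.
\bibitem{vazquez} R. Vazquez and M. Krstic. Gain-only neural operators for PDE backstepping. arXiv:2403.19344, 2024.
\bibitem{yuan} H. Yuan, J. Wang, and M. Diagne. DeepONet of dynamic event-triggered backstepping boundary control for reaction-diffusion PDEs. arXiv:2504.01108, 2025.
\bibitem{yuan2} H. Yuan, J. Wang, and M. Diagne. Switched event-triggered adaptive control of reaction-diffusion PDE-ODE with neural operator implementation. arXiv:2606.02114, 2026.
\bibitem{zhang} Y. Zhang, J. Auriol, N. Espitia, and H. Yu. Event-triggered gain scheduling of $2\times2$ linear hyperbolic PDEs via neural operators. arXiv:2606.31052, 2026.
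\bibitem{elia} N. Elia and S. K. Mitter. Stabilization of linear systems with limited information. \emph{IEEE Trans. Automat. Control}, 46(9), 2001.
\bibitem{fu} M. Fu and L. Xie. The sector bound approach to quantized feedback control. \emph{IEEE Trans. Automat. Control}, 50(11), 2005.
\bibitem{khargonekar} P. P. Khargonekar and A. Tannenbaum. Non-Euclidian metrics and the robust stabilization of systems with parameter uncertainty. \emph{IEEE Trans. Automat. Control}, 30(10), 1985.
\bibitem{khojasteh} M. J. Khojasteh, P. Tallapragada, J. Cort\'es, and M. Franceschetti. The value of timing information in event-triggered control. \emph{IEEE Trans. Automat. Control}, 65(3), 2020.
\bibitem{hetel} L. Hetel, C. Fiter, H. Omran, A. Seuret, E. Fridman, J.-P. Richard, and S.-I. Niculescu. Recent developments on the stability of systems with aperiodic sampling: An overview. \emph{Automatica}, 76, 2017.
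\bibitem{sun} Z. Sun and S. S. Ge. \emph{Switched Linear Systems: Control and Design}. Springer, 2005.
\end{thebibliography}

\end{document}
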